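# The Cost of Approximating Singly Connected Limited Memory Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast an approximation scheme for limited memory influence diagrams can run when the number of states per variable is unbounded. For singly connected diagrams with nonnegative utilities and $\theta$ table entries, we find a strategy within a factor $1+\epsilon$ of the optimum in time $2^{O(\theta^{1/3}\log(\theta/\epsilon))}$, up to a polynomial factor. Assuming the exponential time hypothesis, we show that an exponent of order $\min\{\theta,\theta^{1/3}\log(1/\epsilon)\}$ is necessary, even at treewidth two. As enumeration has exponent $O(\theta)$, this settles the optimal exponent up to a constant factor whenever $\epsilon$ is inverse polynomial or smaller. For chains, under the same hypothesis, the optimal exponent is $\Theta(\min\{\theta,\theta^{1/3}\log^{2/3}(1/\epsilon)\})$, including for constant $\epsilon\le 1/2$. The lower bounds hold separately for each sufficiently regular choice of $\epsilon$ as a function of $\theta$.

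## 1 Introduction

Limited memory influence diagrams (LIMIDs) describe decision problems in which each action may depend only on a prescribed set of observations [9]. To solve one is to choose a rule for each decision so that the expected utility is as large as possible.

Mauá, de Campos and Zaffalon [11] proved that this task is NP-hard already on chains of ternary variables. They also gave a fully polynomial time approximation scheme (FPTAS) for diagrams whose treewidth and number of states per variable are both bounded. The second bound cannot simply be dropped, since they showed that approximation is otherwise NP-hard even on singly connected diagrams. This leaves open how far their scheme can be extended. Without a bound on the states, it might be that nothing does much better than enumerating the $2^{O(\theta)}$ strategies of a singly connected diagram with $\theta$ numerical parameters.

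In this paper, we determine the price of removing that bound. Suppose that $k$ bits of relative accuracy are required. Under the exponential time hypothesis (ETH), the best exponent in the running time has order

$$\min\{\theta,\ \theta^{1/3}k\}\quad\text{for singly connected diagrams, provided } k=\Omega(\log\theta),$$

$$\min\{\theta,\ \theta^{1/3}k^{2/3}\}\quad\text{for chains.}$$

The upper bounds rest on the fact that a singly connected diagram needs $\Omega(d^3)$ parameters to funnel $d$ degrees of freedom into one marginal distribution. The lower bounds show that each of these degrees of freedom can carry $\Omega(k)$ bits of a satisfiability problem. Moreover, the bits can be collected and compared using $O(d^3)$ parameters, plus a constant number per bit.

Section 2 fixes the notation and states the results. The approximation scheme is developed in Section 3, and the matching constructions in Section 4. Sections 5 and 6 discuss earlier work and what remains open. Two secondary results are proved in the appendix.

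## 2 Limited Memory Influence Diagrams

A LIMID $\mathcal L$ is a directed acyclic graph over *chance*, *decision* and *value* variables, in which value variables have no children. We write $\mathtt{pa}_X$ for the parents of $X$, and $d_X$ for the number of states of a chance or decision variable. Each chance variable has a conditional probability table, and each value variable has a table of utilities indexed by the states of its parents. All entries are nonnegative rationals, and tables are written out in full.

We denote by $\theta_X$ the number of entries in the table of $X$, by $\theta$ the total number of entries, and by $b$ the length of the input in bits. Logarithms are in base two.

A *strategy* $s$ assigns to each decision a function from the states of its parents to its own states. It induces an expected total utility $\mathrm E_s[\mathcal L]$, whose maximum over $s$ is $\mathrm{MEU}[\mathcal L]$. An *$\epsilon$-approximation* is a strategy with $(1+\epsilon)\mathrm E_s[\mathcal L]\ge \mathrm{MEU}[\mathcal L]$.

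A diagram is *singly connected* if its underlying undirected graph has no cycle. Treewidth refers to the moral graph, so a singly connected diagram with at most two parents per node has treewidth at most two.

**Definition 1.** *A* chain *consists of chance variables $X_0\to X_1\to\dots\to X_n$, a parentless decision $D_i$ with the single child $X_i$ for each $i\ge1$, and value variables that each have one chance variable as their only parent.*

Chains are finite-horizon planning problems without observations. The urn game of [11, Example 1] is one. Our upper bounds are the following.

**Theorem 2.** *Given a singly connected LIMID and a positive integer $k$, a $2^{-k}$-approximation can be found in time*
$$2^{O(\min\{\theta,\ \theta^{1/3}(k+\log\theta)\})}\,b^{O(1)}.$$
*For chains, the time is $2^{O(\min\{\theta,\ \theta^{1/3}k^{2/3}\})}\,b^{O(1)}$.*

By the sparsification lemma [6], ETH is equivalent to the existence of $\sigma>0$ such that 3SAT with $m$ clauses cannot be decided in time $O(2^{\sigma m})$. Call a function $k$ from positive integers to positive integers *tame* if $k(\theta)$ is computable in time polynomial in $\theta$ and $k(\theta+1)\le 2k(\theta)$. Our main result is that the exponents in Theorem 2 are necessary, apart from the term $\log\theta$.

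**Theorem 3.** *Assume ETH. There is $c>0$ such that, for every tame function $k=k(\theta)$, no algorithm finds $2^{-k}$-approximations*

*(i) for singly connected LIMIDs of treewidth at most two in time $2^{c\min\{\theta,\ \theta^{1/3}k\}}\,b^{O(1)}$, or*

*(ii) for chains in time $2^{c\min\{\theta,\ \theta^{1/3}k^{2/3}\}}\,b^{O(1)}$.*

*This holds even with one value variable and with parentless decisions of at most seven states.*

**Example 4.** *For $k=\lceil\sqrt\theta\,\rceil$, the optimal exponent under ETH is $\Theta(\theta^{5/6})$ for singly connected diagrams and $\Theta(\theta^{2/3})$ for chains. The exponent of enumeration is reached at $k=\Theta(\theta^{2/3})$ in the first class, but only at $k=\Theta(\theta)$ in the second.*

The next result shows that bounded treewidth cannot replace single connectedness in Theorem 2.

**Proposition 5.** *Assume ETH. There is $\epsilon_0>0$ such that for every $0<\delta<1$ there is $\omega$ for which no algorithm finds $\epsilon_0$-approximations for LIMIDs of treewidth at most $\omega$ in time $2^{\theta^{1-\delta}}b^{O(1)}$.*

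Our results also delimit the inapproximability theorem of [11].

**Corollary 6.** *Singly connected LIMIDs can be approximated in polynomial time within a factor $2^{O(\theta(\log\log\theta)^4/\log^3\theta)}$. Under ETH, no polynomial-time algorithm achieves a factor $2^{o(\theta/\log^3\theta)}$, even on chains.*

Theorem 6 of [11], restated in [12, Theorem 2], is worded as excluding every factor below $2^\theta$. Its proof covers the factors $2^{\theta^\gamma}$ with $\gamma<1$ fixed. By the corollary, the literal wording would imply P = NP.

## 3 An Approximation Scheme for Singly Connected LIMIDs

In a singly connected diagram, the only trail from a parent of a decision $D$ to a descendant of $D$ is blocked by $D$. Hence every arc into a decision is nonrequisite, and deleting it preserves the MEU [9]. We delete these arcs and all childless decisions. A strategy is now a choice of one state per decision, and $d_D\le\theta$ for each decision $D$.

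We count a node among its own ancestors. Distinct parents of a node have disjoint sets of ancestors, so they are independent under any strategy. The marginal distributions $\mu_X\in\mathbb R^{d_X}$ therefore satisfy

$$\mu_X=T_X\big((\mu_Y)_{Y\in\mathtt{pa}_X}\big),\qquad \mathrm E_s[\mathcal L]=\sum_{V}T_V\big((\mu_Y)_{Y\in\mathtt{pa}_V}\big).\tag{1}$$

Here $X$ is a chance variable, $V$ ranges over the value variables, and $T_X$ and $T_V$ are the multilinear maps given by the tables.

Call a vector *attainable* at $X$ if it is the marginal of $X$ under some strategy. Attainable vectors have bit length polynomial in $b$. Since the parents have disjoint ancestors, $T_X$ maps attainable vectors to attainable vectors.

There are at most $\prod_X\theta_X\le2^\theta$ strategies, and (1) evaluates each in polynomial time. This gives the term $\theta$ in Theorem 2. From now on we assume $k\le\theta$ and put $\epsilon=2^{-k}$.

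We thin out sets of marginals by the standard volume argument [16, Lemma 4.10].

**Lemma 7.** *Given a finite nonempty set $S\subset\mathbb Q^d$ of probability vectors and a rational $0<\eta\le1$, one can find in polynomial time a set $N\subseteq S$ with $|N|\le(3/\eta)^d$ and a map $r:S\to N$ such that, for all $x\in S$ and all vectors $a\ge0$,*
$$|\langle a,x-r(x)\rangle|\le\eta\max_{y\in S}\langle a,y\rangle.$$

*Proof.* Let $B$ be the convex hull of $S\cup-S$. Start with $N$ empty and scan $S$. If $x-y\in\eta B$ for some $y$ already in $N$, set $r(x)=y$. Otherwise add $x$ to $N$ and set $r(x)=x$. Each test is a linear program, and the inequality follows from $x-r(x)\in\eta B$.

The sets $y+(\eta/2)B$, for $y\in N$, are disjoint and lie in $(1+\eta/2)B$. Comparing volumes in the span of $S$ gives $|N|\le(1+2/\eta)^d$. □

The algorithm uses a tolerance $\eta_X$ for each chance variable. These are specified in Sections 3.1 and 3.2.

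**Initialization:** For each decision $D$, let $N_D$ consist of the $d_D$ unit vectors.

**Propagation:** For each chance variable $X$ in topological order:

1. Compute $S_X=T_X\big(\prod_{Y\in\mathtt{pa}_X}N_Y\big)$.
2. Apply Lemma 7 to $S_X$ with tolerance $\eta_X$, obtaining $N_X$ and $r_X$. If $\eta_X=0$, let $N_X=S_X$ and let $r_X$ be the identity.

**Termination:** Choose $y_X\in N_X$ for all chance and decision variables so as to maximize $\sum_VT_V(y_{\mathtt{pa}_V})$, subject to $y_X=r_X(T_X(y_{\mathtt{pa}_X}))$ at every chance variable. Return the strategy given by the vectors $y_D$.

The last step has one constraint or summand for each family of the diagram, so its factor graph is a forest. Max-sum dynamic programming solves it exactly. All stored vectors are attainable, and the whole algorithm thus takes time polynomial in $b$ and in

$$\max_X\prod_{Y\in\mathtt{pa}_X}|N_Y|,\tag{2}$$

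where $X$ ranges over chance and value variables.

**Proposition 8.** *If $\sum_X\eta_X\le\epsilon/4$, the algorithm returns an $\epsilon$-approximation.*

*Proof.* Fix a strategy $s$. Let $E^i_s$ be the result of evaluating (1) with $r_X$ applied after $T_X$ at the first $i$ chance variables only. Every vector in this evaluation is attainable at its node.

Let $X$ be the $i$th chance variable. In passing from $E^{i-1}_s$ to $E^i_s$, we replace some $x\in S_X$ by $r_X(x)$. No proper descendant of $X$ is rounded in either evaluation, and each has exactly one parent among $X$ and its descendants. Call their remaining parents *side nodes*. The value variables descending from $X$ contribute $\langle a,x\rangle$ before the replacement and $\langle a,r_X(x)\rangle$ after it, where $a\ge0$ depends only on the vectors at the side nodes. The other contributions do not change.

The side nodes and $X$ have pairwise disjoint sets of ancestors, as otherwise the graph would contain an undirected cycle. So for each $y\in S_X$, a single strategy attains both $y$ at $X$ and the current vectors at all side nodes. Utilities are nonnegative, whence $\langle a,y\rangle\le\mathrm{MEU}[\mathcal L]$. Lemma 7 gives
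$$|E^i_s-E^{i-1}_s|\le\eta_X\,\mathrm{MEU}[\mathcal L].$$

Thus the fully rounded value of every strategy is within $(\epsilon/4)\mathrm{MEU}[\mathcal L]$ of its expected utility. The algorithm maximizes the fully rounded value, so its strategy has expected utility at least $(1-\epsilon/2)\mathrm{MEU}[\mathcal L]\ge \mathrm{MEU}[\mathcal L]/(1+\epsilon)$. □

### 3.1 Complexity Analysis

For general singly connected diagrams, take $\eta_X=\epsilon/(4\theta)$ everywhere. This meets the condition of Proposition 8. Put $\beta=12\theta/\epsilon$.

Define $e_X=0$ if $d_X=1$. Otherwise let $e_X=1$ for a decision, and
$$e_X=\min\Big\{d_X,\sum_{Y\in\mathtt{pa}_X}e_Y\Big\}$$
for a chance variable. Then $e_X\le d_X$, and by induction $|N_X|\le\beta^{e_X}$.

**Lemma 9.** *Every chance or decision variable satisfies $e_X^3\le10\theta$. Every chance or value variable satisfies $\sum_{Y\in\mathtt{pa}_X}e_Y=O(\theta^{1/3})$.*

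*Proof.* Let $X$ be a chance variable with $e_X>0$. Let $Y_1,\dots,Y_p$ be its parents with $e_{Y_j}>0$, with $e_{Y_1}$ largest. We claim that $e_X^3\le e_{Y_1}^3+9\theta_X$.

We may assume $e_X>e_{Y_1}$, so $p\ge2$. Using $e_X\le d_X$, $e_X\le p\,d_{Y_1}$ and $d_{Y_j}\ge2$, we get
$$e_X^3-e_{Y_1}^3\le3e_X^2(e_X-e_{Y_1})\le3p\,d_X\,d_{Y_1}\sum_{j\ge2}d_{Y_j}\le3p(p-1)2^{2-p}\theta_X\le9\theta_X.$$
Applying the claim repeatedly along a directed path back to a decision yields $e_X^3\le1+9\theta$.

For the second assertion, note that $\prod_{Y\in\mathtt{pa}_X}d_Y\le\theta$. At most six parents have more than $\theta^{1/6}$ states, and each contributes $O(\theta^{1/3})$. At most $\log\theta$ others have $e_Y>0$, and each contributes at most $\theta^{1/6}$. □

Hence (2) is at most $\beta^{O(\theta^{1/3})}$, which proves the first bound of Theorem 2.

### 3.2 Chains

In a chain, each step adds only the choices of one decision. We exploit this by rounding only when a set has grown large. Write $d_i,\theta_i,S_i,N_i$ for the quantities at $X_i$, and let $a_i=d_{D_i}$, so that $\theta_i=d_{i-1}d_ia_i$.

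Put $K=\lceil(24\theta/k)^{1/3}\rceil$ and, for $0<x\le K$,
$$\eta(x)=\frac\epsilon8\Big(\frac xK\Big)^3,\qquad w(x)=x\log\frac3{\eta(x)}=x\Big(k+\log24+3\log\frac Kx\Big).$$
At $X_i$ we use tolerance $\eta(d_i)$ if $2d_i\le K$ and $|S_i|>2^{w(2d_i)}$. Otherwise we use tolerance zero.

**Lemma 10.** *These tolerances sum to at most $\epsilon/4$, and $|N_i|\le2^{w(K)}$ for all $i$.*

*Proof.* Since $\ln24>3$, we have $w'\ge k$ on $(0,K]$. Set $w(0)=0$ and extend $w$ beyond $K$ with slope $k$. Define $u_i$ and $v_i$ by $w(u_i)=\log|N_i|$ and $w(v_i)=\log|S_i|$. Let $R$ be the set of indices with positive tolerance. We show by induction that

$$u_i\le2d_i,\qquad u_i^3+7\sum_{j\in R,\,j\le i}d_j^3\le\frac{24}k\sum_{j=1}^i\theta_j.\tag{3}$$

The basis holds because $S_0$ is a singleton. For $i\ge1$, the bound $|S_i|\le a_i|N_{i-1}|$ gives $v_i\le u_{i-1}+(\log a_i)/k$. Let $f=\min\{v_i,2d_i\}$. Then $f\le2d_i$ and $f\le d_{i-1}(2+\log a_i)$, so
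$$f^3-u_{i-1}^3\le\frac{3f^2\log a_i}{k}\le\frac{6d_id_{i-1}(2+\log a_i)\log a_i}{k}\le\frac{24\theta_i}k.$$
With the inductive hypothesis, this shows in particular that $f\le K$.

If $v_i\le2d_i$, then $i\notin R$ and $u_i=f$. Otherwise $2d_i=f\le K$, so $i\in R$. Lemma 7 then gives $u_i\le d_i$, and hence $u_i^3+7d_i^3\le f^3$. In both cases (3) follows.

The last expression in (3) is at most $K^3$. Therefore $u_i\le K$ and $\sum_{j\in R}\eta(d_j)\le\epsilon/56$. □

Since $k\le\theta$, we have $w(K)=O(kK)=O(\theta^{1/3}k^{2/3})$. This completes the proof of Theorem 2.

## 4 Lower Bounds

We reduce from a bounded-degree form of satisfiability.

**Definition 11.** *An* agreement instance *of order $n$ is a graph with $n$ vertices, maximum degree at most three and at least one edge. Each vertex $v$ has a variable $z_v$ with at most seven states. Each edge $e$ is oriented, say from $v$ to $v'$, and carries Boolean functions $x_e(z_v)$ and $y_e(z_{v'})$. The instance is* satisfiable *if some $z$ makes $x_e=y_e$ for all $e$.*

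A 3SAT formula with $m$ clauses gives an equivalent instance of order at most $4m$. Use one vertex per clause, whose states are the truth values of its literals that satisfy it, and one binary vertex per occurrence of a variable. Join each occurrence to its clause and to the next occurrence of the same variable, and let each edge compare the two values given to that variable. Under ETH, agreement instances therefore cannot be decided in time $O(2^{\sigma n/4})$.

### 4.1 From Functions to Diagrams

It is convenient to describe a diagram by the functions of the strategy that its marginals compute.

**Definition 12.** *A* network *is a rooted binary tree whose nodes carry nonempty lists of nonnegative functions of $z$. Each variable $z_v$ has one leaf, carrying the indicators of its states. Any other leaf is* constant *and carries only the function $1$. Each function at an internal node is given as a nonnegative rational combination of products $f'f''$, with one factor from the list of each of its two inputs. The root carries a single function, which the network* computes.

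*The* cost *of an internal node is the product of the lengths of its list and of its two input lists. The* size *of the network is the total cost. A* chain network *starts from a constant leaf and joins one variable leaf at a time.*

We often use the following observation. A nonnegative linear map between lists needs no node of its own, since it can be absorbed into the coefficients of the internal node before or after it.

**Lemma 13.** *Suppose that a network of size $\rho$ with at least one constant leaf computes $F$, and let $q\ge1$ be an integer. In time polynomial in $q$ and the length of the network, one can build a singly connected LIMID with $O(q\rho)$ parameters and a rational $Z>0$ such that the strategies are the tuples $(z^1,\dots,z^q)$, with expected utility $F(z^1)\cdots F(z^q)/Z$.*

*The diagram has one value variable and at most two parents per node. It is a chain if the network is a chain network. It can be padded to any larger number of parameters while keeping these properties.*

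*Proof.* Take $q$ copies of the network on separate variables. In each copy after the first, replace a constant leaf by the root of the previous copy. By multilinearity, the result computes $\prod_jF(z^j)$.

Turn variable leaves into decisions and constant leaves into one-state chance variables. Turn each internal node into a chance variable whose parents are its inputs. It has one state per listed function and an extra state $\bot$. Let $Z_X$ be one plus the sum of all coefficients at node $X$. Given parent states $f',f''$, state $f$ has probability equal to the coefficient of $f'f''$ in $f$, divided by $Z_X$. The remaining mass goes to $\bot$, as does all the mass when a parent is $\bot$.

By induction, the marginal probability of state $f$ is the value of $f$ divided by the product of the constants $Z_X$ in its subtree. Attach a value variable to the root that pays $0$ at $\bot$ and $1$ otherwise. The extra states enlarge each table by a factor of at most eight.

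To pad, prepend a path of one-state chance variables to a constant leaf, with one-state decisions where Definition 1 requires them. Each new chance variable adds one parameter. □

### 4.2 Packing the Constraints into Words

Fix an agreement instance of order $n$ and an integer $1\le\ell\le n$. Put $\kappa=n/\ell$. We distinguish the *long* case, $\ell\ge\log n$, from the *short* case, $\ell<\log n$, and set
$$g=\lceil\sqrt\kappa\,\rceil\ \text{ in the long case},\qquad g=\ell^3\ \text{ in the short case}.$$
In both cases $g^2=O(\kappa)$. All implied constants in this section are absolute.

Split the vertices into at most $g$ nonempty *groups* of at most $\lceil n/g\rceil$ vertices. For each ordered pair of groups, possibly equal, the edges from the first to the second form a *bundle*. A bundle defines two bit strings, $(x_e)_e$ and $(y_e)_e$. Each depends on the variables of a single group.

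In the long case we use these strings as they are. In the short case we append $\lceil n/g^2\rceil$ zeros to both and encode them with the same Justesen code [7]. For every message length $p$, this is a binary linear code of length $O(p)$ and minimum distance $\Omega(p)$, constructible in polynomial time.

Cut the positions of each pair of strings into as few *words* of at most $\ell$ positions as possible. A group takes part in at most $2g$ bundles, whose strings have total length $O(n/g+g)$. It therefore takes part in at most $h$ words, for some
$$1\le h=O(\kappa/g+g)=O(\kappa/g).$$
There are at most $gh=O(\kappa)$ words in all.

Let word $t$ have bits $x_{t,i}$ and $y_{t,i}$, for $0\le i<\ell_t$. Define

$$P_t=\sum_i2^i\big(x_{t,i}+(1-y_{t,i})\big),\qquad Q_t=\sum_i2^i\big((1-x_{t,i})+y_{t,i}\big),\tag{4}$$

and let $F=\sum_tP_tQ_t$ and $M=\sum_t(2^{\ell_t}-1)^2$.

**Lemma 14.** *There is an absolute integer constant $C\ge1$ such that $\max F=M$ if the instance is satisfiable, and $\max F\le(1-2^{-C\ell})M$ otherwise.*

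*Proof.* The integer $\Delta_t=\sum_i2^i(x_{t,i}-y_{t,i})$ is zero exactly when the two strings agree on word $t$. We have $P_t=2^{\ell_t}-1+\Delta_t$ and $Q_t=2^{\ell_t}-1-\Delta_t$, so
$$F=M-\sum_t\Delta_t^2.$$
This proves the first claim. Note also that $0<M=O(\kappa4^\ell)$.

Suppose that $z$ violates an edge. In the long case some $\Delta_t$ is nonzero, and $\kappa\le2^\ell$ gives $(M-F)/M=\Omega(8^{-\ell})$. In the short case the two codewords of the bundle containing that edge differ in $\Omega(n/g^2)$ positions, hence in $\Omega(\kappa/g^2)$ words. Then $(M-F)/M=\Omega(\ell^{-6}4^{-\ell})$. □

### 4.3 Computing with Small Tables

The following lemma is where the two exponents of Theorem 3 arise.

**Lemma 15.** *The function $F$ is computed by a network of size $O(n+n^3/\ell^3)$ and by a chain network of size $O(n^3/\ell^2)$. Both have a constant leaf and can be built in polynomial time.*

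*Proof.* Call the vertices *atoms* in the long case, and call the groups atoms in the short case. Each bit $x_{t,i}$ or $y_{t,i}$ comes from one atom and depends only on its variables. For a union $U$ of atoms, let $P_t^U$ and $Q_t^U$ collect the terms of (4) whose bits come from $U$. These are nonnegative functions. Word $t$ *touches* $U$ if one of its bits comes from $U$.

The *summary* of $U$ is the list consisting of $1$ and, for each word $t$ touching $U$, the functions $P_t^U$, $Q_t^U$ and $P_t^UQ_t^U$. For disjoint $U$ and $A$, the first two functions are additive, and

$$P_t^{U\cup A}Q_t^{U\cup A}=P_t^UQ_t^U+P_t^UQ_t^A+Q_t^UP_t^A+P_t^AQ_t^A.\tag{5}$$

One internal node thus computes the summary of $U\cup A$ from those of $U$ and $A$. Every summary has length $O(\kappa)$, and a summary within one group has length $O(h)$. Finally, $F$ is a sum of entries of the summary of all vertices. Each sequence of joins below starts from a constant leaf, which carries the summary of the empty set.

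*Long case, chain.* The summary of one vertex consists of nonnegative combinations of its indicators. Joining the vertices one at a time therefore costs $O(n\kappa^2)=O(n^3/\ell^2)$.

*Long case, tree.* Define the *type* of a vertex as its group together with the set of at most three words touching it. Each group has $O(h^3)$ types, and here $h=O(g)$. We join in three stages.

1. Join the vertices of each type one at a time. The summaries have length at most ten, so the total cost is $O(n)$.
2. Within each group, join the types one at a time. Each join costs $O(h^2)$, so the total is $O(g\cdot h^3\cdot h^2)=O(g^6)=O(\kappa^3)$.
3. Join the groups one at a time. The total is $O(g\cdot h\cdot\kappa^2)=O(\kappa^3)$.

*Short case.* We describe how to pass from the summary of $U$ to that of $U\cup A$, for a new group $A$, by scanning the vertices of $A$. The code is linear, so each bit coming from $A$ is a sum modulo two of Boolean functions of single vertices of $A$. Its *partial sum* is the sum over the vertices scanned so far.

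During the scan we keep the summary of $U$, together with the functions
$$f\cdot\mathbf 1[\text{the partial sums of }\xi\text{ and }\xi'\text{ equal }j\text{ and }j'].$$
Here $t$ ranges over the words touching $A$, and $f\in\{1,P_t^U,Q_t^U\}$. The bits $\xi,\xi'$ range over the bits of $t$ coming from $A$ and may coincide, and $j,j'\in\{0,1\}$. There are $O(\ell^2h)=O(\kappa/\ell)$ such functions.

Before the scan, each of them is zero or an entry of the summary of $U$. When a vertex is scanned, each new function is a sum, over the states of that vertex, of the indicator of the state times an old function with $(j,j')$ shifted accordingly. So each step is a valid internal node.

The functions $P_t^A$ and $Q_t^A$ are nonnegative combinations of indicators of values of single bits. Their product is a nonnegative combination of indicators of values of pairs of bits. By (5), the summary of $U\cup A$ consists of nonnegative combinations of the final list, and we let the last node of the scan carry this summary.

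For the chain network, scan all groups in succession. The lists have length $O(\kappa)$, so the size is $O(n\kappa^2)$. For the tree, scan each group separately with $U=\emptyset$. This costs $O(n(\kappa/\ell)^2)=O(\kappa^3)$ in total and leaves the summary of each group. Stage 3 above then completes the network. □

*Proof of Theorem 3.* Let $\tau(\theta)$ be the minimum that appears in (i) or (ii), as appropriate. Tameness gives $\tau(\theta)\le4\tau(\theta-1)$ for $\theta\ge2$. Also $\tau(1)=1$ and $\tau(\theta)\ge\theta^{1/3}$.

Let $\Lambda\ge2$ be an absolute integer constant, to be fixed shortly. Given an agreement instance of order $n$, find the least $\theta$ with $\tau(\theta)\ge\Lambda n$. Then $\theta\le(\Lambda n)^3$ and $\tau(\theta)<4\Lambda n$. Put
$$k=k(\theta),\qquad\ell=\min\{n,\lceil k/C\rceil\},\qquad q=2^{C+1},$$
and apply Lemmas 15 and 13.

In case (i) the diagram has $O(n+n^3/k^3)$ parameters, and in case (ii) it has $O(n+n^3/k^2)$. Since $\tau(\theta)\ge\Lambda n$, either bound is $O(\theta/\Lambda)$. Fix $\Lambda$ so that it is at most $\theta$, and pad the diagram to exactly $\theta$ parameters. The construction takes time polynomial in $n$.

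Let $\lambda=2^{-C\ell}$, so that $\lambda\ge2^{-k-C}$. By Lemma 14, the MEU equals $M^q/Z$ if the instance is satisfiable, and is at most $(1-\lambda)^qM^q/Z$ otherwise. Moreover,
$$(1-\lambda)^{-q}\ge1+q\lambda>1+2^{-k}.$$
Evaluating any $2^{-k}$-approximation therefore decides the instance. An algorithm as in the statement would do so in time $2^{4c\Lambda n}n^{O(1)}$, which contradicts ETH for $c<\sigma/(16\Lambda)$. □

## 5 Related Work

LIMIDs are due to Lauritzen and Nilsson [9]. The closest work to ours is that of Mauá, de Campos and Zaffalon [11, 12], who also studied singly connected diagrams with binary variables [13]. Propagating thinned sets of potentials is the idea behind their schemes and behind de Campos's scheme for maximum a posteriori (MAP) inference [3]. Those analyses assume a bounded number of states, and we know of no earlier subexponential bound without this assumption. Barvinok [1] gives finer approximations of convex bodies than the volume argument of Lemma 7.

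The inapproximability proof in [11] adapts a reduction of Park and Darwiche [15], from which we also take the use of independent copies. Its basic chain has $O(m^3)$ parameters for $m$ clauses. Combined with short probabilistically checkable proofs [4], it already yields a cube-root lower bound under ETH for constant $\epsilon$, up to polylogarithmic factors. That reduction gains nothing from accuracy beyond an inverse polynomial. Theorem 3 removes the polylogarithmic loss and gives the dependence on $\epsilon$ all the way to the exponent of enumeration. Kwisthout [8] proved ETH lower bounds for approximate MAP in terms of treewidth, and Conaty et al. [2] determined exponential approximation factors for MAP in sum-product networks.

Several of our tools are borrowed. De Campos [3] tests an equality by maximizing a product of complementary quantities. Packing bits into integers is familiar from reductions to subset sum, and spreading one violated linear equation over many tests is a standard use of codes [14]. Rule (5) is a second-order version of the combination of valuations in [11], and appears in the expectation semirings of Li and Eisner [10]. Proposition 5 uses the usual clause-versus-variable game [5].

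## 6 Conclusion

Without a bound on the number of states, singly connected LIMIDs lose their FPTAS but retain a subexponential approximation scheme. Under ETH, we have found its optimal exponent up to a constant factor for chains at every tame accuracy, and for all singly connected diagrams when $\epsilon$ is in addition inverse polynomial or smaller.

For general singly connected diagrams and constant $\epsilon$, our bounds on the exponent are $\Omega(\theta^{1/3})$ and $O(\theta^{1/3}\log\theta)$, and we have not closed this gap. The lower bounds also concern multiplicative error only. Our diagrams can have a very small MEU, so the best exponent for additive error remains to be determined.

## Appendix A. Missing Proofs

*Proof of Proposition 5.* Dinur [4] gives a constant $\gamma>0$ and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas with $m'\le m(\log m)^{O(1)}$ clauses. It preserves satisfiability, and for an unsatisfiable input every assignment falsifies at least $\gamma m'$ clauses of the output. By repeating literals, assume that each clause has exactly three.

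Fix an integer $p$ with $(1+1/p)(1-\delta)<1$, and put $d=\lceil(3m')^{1/p}\rceil$. Take independent uniform chance variables $C_1,\dots,C_p$ with $d$ states each. Assign the clauses cyclically to their joint states, so that each clause has probability at least $1/(2m')$. A uniform ternary variable $J$ selects a literal of the clause. Chance variables $Y_1,\dots,Y_p$, with $d$ states each, are deterministic functions of $(C_1,\dots,C_p,J)$ and spell out the index of the variable of that literal.

A decision $D$ observes $C_1,\dots,C_p$ and gives truth values to the three literals, not all false. A decision $D'$ observes $Y_1,\dots,Y_p$ and gives a truth value to the variable. A value variable with parents $C_1,\dots,C_p,J,D,D'$ pays $1$ if the answers agree on the selected literal, and $0$ otherwise.

If the formula is satisfiable, the MEU is $1$. Otherwise, the policy of $D'$ is an assignment that falsifies at least $\gamma m'$ clauses. On each of them $D$ disagrees with it on some literal, so the MEU is at most $1-\gamma/6$. An $\epsilon_0$-approximation with $\epsilon_0=\gamma/6$ separates the two cases.

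The diagram has $2p+4$ nodes, so its treewidth is at most $\omega=2p+3$. For fixed $p$ it has $\theta=O(d^{p+1})=O(m'^{\,1+1/p})$ parameters. Thus $\theta^{1-\delta}=o(m)$, and the supposed algorithm would contradict ETH. □

*Proof of Corollary 6.* We begin with the algorithm. There are at most $\theta$ value variables, so treating each separately and returning the best strategy found loses a factor of at most $\theta$. Keep one value variable $V$ and its ancestors. Every other remaining node has exactly one child. Delete the one-state variables together with their ancestors, since they have no effect on $V$.

To *collapse* a chance variable $X$, find for each state $j$ a strategy on its ancestors whose marginal $\mu^j$ maximizes the probability of $X=j$ within a factor of two. Then replace $X$ and its ancestors by a decision that chooses among these $d_X$ marginals, and substitute them into the table of the child. That table keeps its size. Its entries are conditional probabilities or expectations in the original diagram under partial strategies, so they have polynomial bit length. For attainable $\mu$ and $a\ge0$,
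$$\langle a,\mu\rangle\le2\sum_ja_j\mu^j(j)\le2d_X\max_j\langle a,\mu^j\rangle.$$
A collapse thus loses a factor of at most $2d_X\le d_X^2$.

Let the *load* of a node be the total size of the tables of its ancestors, itself included. Fix $B\ge3$. While some chance variable has load at least $B$, choose such a variable $X$ whose parents all have load below $B$. Collapse its chance parents using Theorem 2 with $k=1$, on diagrams with fewer than $2B$ parameters. All parents of $X$ are now decisions, so $X$ can be collapsed by scanning its table.

Such a round removes $\rho\ge\max\{B,\theta_X\}$ parameters and loses a factor of at most $\theta_X^2\le2^{2\rho(\log B)/B}$. When no round applies, collapse the chance parents of $V$ and scan its table, losing a factor of at most $\theta^2$.

The overall factor is at most $\theta^3\,2^{2\theta(\log B)/B}$, and the time is $2^{O(B^{1/3}\log B)}b^{O(1)}$. For large $\theta$, the choice $B=\lceil(\log\theta/\log\log\theta)^3\rceil$ proves the first claim.

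For the lower bound, fix a rational $\delta>0$. Apply Lemmas 13–15 to an agreement instance of order $n$, with $\ell=1$ and $q=2^{\lceil\delta n\rceil}$. We obtain a chain with $q\le\theta=O(qn^3)$ whose MEU differs by a factor $2^{\Omega(q)}$ between the two cases. Since $\theta/\log^3\theta=O(q/\delta^3)$, a polynomial-time algorithm with factor $2^{o(\theta/\log^3\theta)}$ decides all sufficiently large instances in time $2^{O(\delta n)}n^{O(1)}$. The constant in the exponent does not depend on $\delta$, so a small enough $\delta$ contradicts ETH. □
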